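# A Short Proof of the Error Bound for Censored Demand Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The question of interest is why mean retail demand can be recovered from one censored and possibly missing sales figure per store and period. Amjad and Shah bound the error of a spectral estimator for this problem by appealing to Chatterjee's theorem on Universal Singular Value Thresholding (USVT). We give a short proof of their bound, with the same rate, form of constant, threshold and range of sampling probabilities. It quotes no result from matrix estimation, perturbation theory or random matrix theory. Thresholding is handled by a choice of basis, the noise by the last departures of a closed walk, and censoring by a coupling. We also make explicit two conventions on which the original proof relies, and show that the bound is false without them.

**Key words and phrases:** censored demand; singular value thresholding; latent variable model; trace method.

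## 1 INTRODUCTION

### 1.1 Background

Suppose that a shop stocks five snow shovels one week and sells all five. Its records cannot tell whether five customers wanted one or fifteen. The next week's sales are of limited help, since the weather will have changed. A chain of shops is better placed, because similar shops face similar demand in the same week.

Amjad and Shah [1] turn this observation into an estimator. They de-noise the table of sales by discarding its small singular values, and then correct each entry for stock-outs. Their main result [1, Theorem 4.3] bounds the mean squared error of this procedure. Its proof leaves the hardest step to the main theorem of Chatterjee [5]. Our purpose is to prove the whole result from first principles, and briefly.

### 1.2 Setup and Contributions

There are $N$ stores and $T\ge N$ periods. Demand $Y_{ij}$ is Poisson with mean $\lambda_{ij}$, stock is $C_{ij}$, and sales are $X_{ij}=\min(Y_{ij},C_{ij})$, with mean $m_{ij}$. Each sales figure is observed with probability $p$. Write $\Lambda=[\lambda_{ij}]$ and $M=[m_{ij}]$. When the model depends in a Lipschitz manner on $d$-dimensional latent features, the theorem of [1] gives an estimate of $\Lambda$ with mean squared error $O(N^{-1/(d+2)}/\sqrt p)$.

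Our contribution is a proof built on three observations.

1. **Thresholding.** In any direction that the threshold wholly keeps or wholly discards, the error is at most a constant times the signal. Summing over a suitable basis gives the error bound. We need neither the nuclear norm nor the singular values of the signal.
2. **Noise.** If a closed walk uses each edge at a vertex exactly twice, it has no choice of edge when it leaves that vertex for good. This gives, in a few lines, the sharp noise bound that the threshold $2.02\sqrt{T\hat p}$ calls for.
3. **Censoring.** An extra customer adds at most one sale, and exactly one if nobody else came. This replaces the series calculations and the inverse function argument of [1].

The proof also covers the data-dependent rescaling in the algorithm of [1], a case that Chatterjee expressly excludes [5, Section 1.5(c)].

### 1.3 Notations

We write $|x|$ for the Euclidean norm, and $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms. The all-ones matrix is $J$. For a singular value decomposition $Z=\sum_i s_iu_iv_i^\top$, put $Z_\tau=\sum_{s_i\ge\tau}s_iu_iv_i^\top$. For an estimator $\hat A$ of an $N\times T$ matrix $A$,
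$$\mathrm{MSE}(\hat A)=\frac1{NT}\,\mathbb E\|\hat A-A\|_F^2,\qquad \mathrm{RMSE}(\hat A)=\sqrt{\mathrm{MSE}(\hat A)}.$$
Let $Q_\lambda$ be a Poisson variable of mean $\lambda$, and set $f(\lambda,k)=\mathbb E\min(Q_\lambda,k)$. The symbol $\lesssim$ hides only universal constants.

### 1.4 Organization

Section 2 reviews earlier work and Section 3 describes the estimator. Section 4 states the result, Section 5 proves it, and Section 6 concludes. The appendices concern the two conventions and are not used in the proof of the theorem.

## 2 RELATED WORK

Three lines of work bear on this paper. The shortest earlier route to the theorem that we know combines one ingredient from each: the sensitivity analysis of [1], an oracle inequality for thresholding, and a quoted theorem on the norm of a random matrix.

### 2.1 Censored demand estimation

The model, the estimator and the division of the analysis into two steps are due to Amjad and Shah [1]. They bound the nuclear norm of $M$ and apply [5, Theorem 1.1]. That theorem rests in turn on a nuclear norm perturbation lemma and a random matrix estimate [5, Lemma 3.5 and Theorem 3.4]. We retain from [1, 5] the idea of rounding latent features to a grid.

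### 2.2 Matrix estimation by thresholding

Inequalities of the type of our Lemma 5.3 are known. Bunea, She and Wegkamp [4, Theorem 7] obtain one by identifying thresholding with rank-penalized least squares and then using trace duality. Another standard proof uses Weyl's inequality to compare the estimate with a truncated singular value decomposition of the signal [7]. See also [8, Lemma 3] and [12, Theorem 5.1]. Our proof needs only the triangle inequality and a dimension count of the kind familiar from the Courant–Fischer theorem.

The closest work in overall strategy is that of Xu [11]. He combines such an inequality with low-rank approximation and quoted norm bounds, and obtains the rate $(Np)^{-2/(d+2)}$ for Lipschitz graphons. The same rate appears in our Lemma 4.1, and the credit for it is his.

### 2.3 Norms of random matrices

Lemmas 5.4 and 5.5 are versions of results of Füredi and Komlós [6] and Vu [10]. The trace method and the idea of encoding a walk by the types of its steps come from that work. The delicate part of those proofs is resolving ambiguous returns along old edges; see [2, Section 2.1.6] for a textbook treatment. Bandeira and van Handel [3] proceed instead by comparison with Gaussian matrices.

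We never analyze the ambiguous returns. We exhibit one unambiguous return at nearly every vertex, after which so few steps remain that they can simply be listed. Last departures are a classical device in counting Euler tours [9]. We have not seen them used for the present count.

## 3 ALGORITHM

*Step 1. Obtaining $\hat M$.* Let $a$ and $b$ be the smallest and largest observed sales, with $a=b=0$ if there are none. Let $\hat p$ be the fraction of entries observed. If $a=b$ or $\hat p=0$, return $\hat M=aJ$. Otherwise:

1. Put $c=(a+b)/2$ and $w=(b-a)/2$.
2. Let $Z_{ij}=(X_{ij}-c)/w$ if $X_{ij}$ is observed, and $Z_{ij}=0$ if not.
3. Compute $Z_\tau$ for $\tau=2.02\sqrt{T\hat p}$.
4. Obtain $\hat M$ by clipping the entries of $cJ+(w/\hat p)Z_\tau$ to $[a,b]$.

*Step 2. Obtaining $\hat\Lambda$.* Mean sales and mean demand are related by
$$m_{ij}=F_{ij}(\lambda_{ij}),\qquad F_{ij}(\lambda)=\sum_k\mathbb P(C_{ij}=k)\,f(\lambda,k).$$
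Let $\hat\lambda_{ij}$ be the point of $[0,\lambda^*]$ at which $F_{ij}$ is closest to $\hat m_{ij}$, where $\lambda^*$ is the bound on mean demand defined in Section 4.1. This point can be found by bisection.

### 3.1 Two conventions

Step 2 builds in two properties that the proof in [1] uses but that its description of the algorithm does not guarantee.

First, inequality (10) of [1] uses $\hat\lambda_{ij}\le\lambda^*$. We therefore confine the search to $[0,\lambda^*]$.

Second, [1] inverts $f(\cdot,C_{ij})$ on the ground that it maps $\lambda_{ij}$ to $m_{ij}$. For non-random $C_{ij}$ this is correct, and the function is exactly our $F_{ij}$. For random $C_{ij}$ it must be averaged over the stock, as above.

Appendix A shows that the theorem fails if either convention is simply dropped. Appendix B obtains the same bound for a user who knows neither $\lambda^*$ nor the distribution of the stock.

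## 4 MAIN RESULT

### 4.1 Operating assumptions

We work in the model of [1, Section 4.1]. Stores and periods have fixed latent features $\theta_i,\rho_j\in[0,1]^d$. Mean demand is $\lambda_{ij}=h(\theta_i,\rho_j)$, where $h\ge0$ is $L$-Lipschitz, and $\lambda^*=\sup h$. Stock takes values in $\{1,\dots,C^*\}$, with $\mathbb P(C_{ij}=k)=g_k(\theta_i,\rho_j)$. The functions $g_k\ge 0$ sum to one and are $L_k$-Lipschitz. All demands, stocks and observation indicators are independent.

Thus $m_{ij}=\psi(\theta_i,\rho_j)$, where $\psi=\sum_k g_k\,f(h,k)$. Let $L_\psi$ be any Lipschitz constant of $\psi$ (Section 5.1.1 supplies one), and put
$$\Gamma=(4dL_\psi)^{d/2}.$$

### 4.2 Statement of main result

Fix $\varepsilon\in(0,1)$. Throughout, $T\ge N$ and $p\ge N^{-1+\varepsilon}$. We bound the error of each step and then combine the bounds.

*Estimation error in $\hat M$.*

**Lemma 4.1.** *There is a universal constant $\alpha$ such that, for $N\ge N_0(\varepsilon,C^*)$,*
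$$\mathrm{RMSE}(\hat M)\le\alpha\,(1+C^*\Gamma)\,(Np)^{-1/(d+2)}.$$

*Estimation error in $\hat\Lambda$.*

**Lemma 4.2.** *For all $i,j$, we have $|\hat\lambda_{ij}-\lambda_{ij}|\le e^{\lambda^*}|\hat m_{ij}-m_{ij}|$.*

*The two steps combined.*

**Theorem 4.3** (Amjad and Shah). *For $N\ge N_0(\varepsilon,C^*)$,*
$$\mathrm{MSE}(\hat\Lambda)\le c_1e^{2\lambda^*}\,\frac{N^{-1/(d+2)}}{\sqrt p},\qquad c_1=\alpha C^*(1+C^*\Gamma).\tag{1}$$
*In particular, $\mathrm{MSE}(\hat\Lambda)\to0$ as $N\to\infty$ whenever $p\gg N^{-2/(d+2)}$.*

### 4.3 Implications

The bound is uniform in $T\ge N$, and $N_0$ does not depend on $d$, $\lambda^*$ or the Lipschitz constants. Its dependence on $C^*$ is also present in [1], in the passage from (47) to (48) there.

The two lemmas give more than (1). For a fixed model they yield $\mathrm{MSE}(\hat\Lambda)=O((Np)^{-2/(d+2)})$, so the estimator is consistent throughout the range $p\ge N^{-1+\varepsilon}$.

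## 5 PROVING THE RESULT

### 5.1 Preliminaries

We treat censoring, approximation, thresholding and noise in turn.

#### 5.1.1 The censored mean

**Lemma 5.1.** *For $0\le\lambda\le\mu$ and every integer $k\ge1$,*
$$e^{-\mu}(\mu-\lambda)\le f(\mu,k)-f(\lambda,k)\le\mu-\lambda.$$
*By averaging over $k$, the same bounds hold for each $F_{ij}$.*

*Proof.* Write $Q_\mu=Q_\lambda+D$, where $D$ is an independent Poisson variable of mean $\mu-\lambda$. The difference $\min(Q_\mu,k)-\min(Q_\lambda,k)$ lies between $0$ and $D$. It equals $1$ on the event $\{Q_\lambda=0,\ D=1\}$, which has probability $e^{-\mu}(\mu-\lambda)$. Take expectations. ∎

In particular, each $f(h,k)$ is $L$-Lipschitz and bounded by $C^*$. Hence $\psi$ is Lipschitz with constant $L+C^*\sum_kL_k$.

#### 5.1.2 Approximating $M$

**Lemma 5.2.** *For every $\delta>0$ there is a matrix $B$ with $\operatorname{rank}B\le1+\Gamma^2\delta^{-d}$ and $\|M-B\|_F^2\le NT\delta^2$.*

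*Proof.* Let $n=\lfloor dL_\psi/\delta\rfloor+1$, and partition $[0,1]^d$ into $n^d$ cubes of side $1/n$. Put $B_{ij}=\psi(\theta_i',\rho_j)$, where $\theta_i'$ is the center of the cube containing $\theta_i$. Then $|m_{ij}-B_{ij}|\le L_\psi\sqrt d/n\le\delta$. The number of distinct rows of $B$ is at most $n^d\le\max\{1,(2dL_\psi/\delta)^d\}$. ∎

#### 5.1.3 The effect of thresholding

**Lemma 5.3.** *Let $A,B,Z$ be $N\times T$ matrices, $\tau>0$ and $\eta\in(0,1)$. If $\|Z-A\|\le(1-\eta)\tau$, then*
$$\|Z_\tau-A\|_F^2\le8\tau^2\operatorname{rank}B+\eta^{-2}\|A-B\|_F^2.$$

*Proof.* Let $U$ be the span of the left singular vectors kept in $Z_\tau$. Every unit vector $x$ in $U$ or in $U^\perp$ satisfies
$$|x^\top(Z_\tau-A)|\le\eta^{-1}|x^\top A|.\tag{2}$$
For $x\in U^\perp$, this holds because $x^\top Z_\tau=0$. For $x\in U$, we have $x^\top Z_\tau=x^\top Z$ and $|x^\top Z|\ge\tau$. The left side of (2) is then at most $\tau$, while $|x^\top A|\ge\tau-(1-\eta)\tau=\eta\tau$.

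Let $r=\operatorname{rank}B$. The condition $x^\top B=0$ defines a subspace of codimension at most $r$ in each of $U$ and $U^\perp$. Take orthonormal bases of these two subspaces, and add at most $2r$ vectors to obtain an orthonormal basis of $\mathbb R^N$.

Now sum $|x^\top(Z_\tau-A)|^2$ over this basis. The vectors from the two subspaces have $x^\top A=x^\top(A-B)$, so by (2) they contribute at most $\eta^{-2}\|A-B\|_F^2$. Each added vector contributes at most $(\|Z_\tau-Z\|+\|Z-A\|)^2\le4\tau^2$. ∎

#### 5.1.4 The size of the noise

Consider the complete bipartite graph on the $N$ rows and $T$ columns. Call a closed walk $x_0,x_1,\dots,x_{2k}=x_0$ *admissible* if $x_0$ is a row and no edge is traversed exactly once, counting both directions. If such a walk has $v$ distinct vertices and $\ell$ distinct edges, then $v-1\le\ell\le k$. Define its *defect* to be $s=k+1-v\ge0$.

**Lemma 5.4.** *There are at most $T^{k+1-s}\,4^k\,(2k)^{12s}$ admissible walks of length $2k$ and defect $s$.*

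*Proof.* Call a step *fresh* if it reaches a new vertex. Call it *forced* if, just before it, exactly one edge at the current vertex has been traversed exactly once, and the step takes that edge. No step is both. Call all other steps *free*.

There are $v-1$ fresh steps. At most $2k-2\ell\le2s$ edges are traversed more than twice, and they touch at most $4s$ vertices. Let $x\ne x_0$ be any other vertex of the walk. Each edge of the walk at $x$ is traversed exactly twice, and the walk does not end at $x$. Hence *the last departure from $x$ is forced*: its edge has been traversed once, and all other edges of the walk at $x$ twice. The number of free steps is therefore at most
$$2k-(v-1)-(v-1-4s)=6s.$$

The walk can be rebuilt, step by step, from the following data:

- the row or column indices of its vertices, in order of first appearance (at most $T^v$ choices);
- the set of times at which its steps are fresh (at most $4^k$ choices);
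- for each free step, its time $t$ and a time $t'<t$ with $x_{t'}=x_t$.

Pad the last list with blanks to length $6s$. Each item then has $k(2k+1)+1\le(2k)^2$ possible values, and the bound follows. ∎

**Lemma 5.5.** *Let $H$ be an $N\times T$ matrix of independent centered entries with $|H_{ij}|\le2$ and $\mathbb EH_{ij}^2\le p$. For $N\ge N_1(\varepsilon)$,*
$$\mathbb P\big(\|H\|>2.01\sqrt{Tp}\big)\le1/T.$$

*Proof.* Expand $\mathbb E\operatorname{tr}(HH^\top)^k$ as a sum over closed walks of length $2k$. By independence and centering, only admissible walks contribute. We have $\mathbb E|H_{ij}|^m\le2^{m-2}p$ for $m\ge2$. So a walk of defect $s$, having $\ell\ge k-s$ edges, contributes at most $p^\ell4^{k-\ell}\le p^{k-s}4^s$. By Lemma 5.4,
$$\mathbb E\|H\|^{2k}\le\mathbb E\operatorname{tr}(HH^\top)^k\le T(4Tp)^k\sum_{s\ge0}\left(\frac{4(2k)^{12}}{Tp}\right)^s.$$
Take $k=\lceil400\log T\rceil$. Since $Tp\ge TN^{-1+\varepsilon}\ge T^\varepsilon$, the sum is at most $2$ for $T\ge N\ge N_1(\varepsilon)$. Markov's inequality bounds the probability in question by $2T(1.005)^{-2k}\le2T^{-2}\le1/T$. ∎

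### 5.2 Key Enabler

We now analyze Step 1 when its range is fixed in advance.

**Proposition 5.6.** *Fix $a\le b$. Let $X'$ have independent entries in $[a,b]$ and mean $M'$, each entry being observed independently with probability $p$. Let $\hat M'$ be the output of Step 1 run with these $a,b$. For $N\ge N_1(\varepsilon)$, outside an event of probability $\lesssim1/T$, every matrix $B$ satisfies*
$$\|\hat M'-M'\|_F^2\lesssim(b-a)^2(1+\operatorname{rank}B)\frac Tp+\|M'-B\|_F^2.$$

*Proof.* The case $a=b$ is trivial. Otherwise let $A=(M'-cJ)/w$, whose entries lie in $[-1,1]$. Since $\mathbb EZ=pA$, $|Z_{ij}|\le1$ and $\mathbb EZ_{ij}^2\le p$, Lemma 5.5 applies to $Z-pA$. Also $\operatorname{Var}\hat p\le p/(NT)$. By that lemma and Chebyshev's inequality, outside an event of probability at most $(1+10^6)/T$,
$$\|Z-pA\|\le2.01\sqrt{Tp},\qquad|\hat p-p|\le0.001\sqrt{p/N}\le0.001\,p.$$
Then $\tau\ge2.018\sqrt{Tp}$. As $\|A\|\le\sqrt{NT}$, we also have
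$$\|Z-\hat pA\|\le2.011\sqrt{Tp}\le0.997\,\tau.$$

Apply Lemma 5.3 with $\eta=0.003$, with $\hat pA$ in place of $A$, and with $\hat p(B-cJ)/w$ in place of $B$. Multiplying by $(w/\hat p)^2$ gives
$$\Big\|cJ+\frac w{\hat p}Z_\tau-M'\Big\|_F^2\le\frac{8w^2\tau^2}{\hat p^2}(1+\operatorname{rank}B)+\eta^{-2}\|M'-B\|_F^2.$$
Finally, $\tau^2/\hat p^2\lesssim T/p$, and clipping to $[a,b]$ cannot increase the error. ∎

### 5.3 Proof of Lemmas 4.1 and 4.2, Theorem 4.3

*Proof of Lemma 4.1.* Let $\delta=(Np)^{-1/(d+2)}$ and take $B$ from Lemma 5.2.

The observed range $(a,b)$ has at most $(C^*+1)^2$ possible values. Call a value *likely* if its probability is at least $1/T$. Fix a likely value $(a,b)$. Let $X'$ be $X$ clipped to $[a,b]$, let $M'=\mathbb EX'$, and put $q_{ij}=\mathbb P(X_{ij}\notin[a,b])$. When this value occurs, no observed entry lies outside $[a,b]$. Hence $\hat M=\hat M'$ on that event, and
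$$\frac1T\le\prod_{i,j}(1-pq_{ij})\le\exp\Big(-p\sum_{i,j}q_{ij}\Big).$$
So $\sum q_{ij}\le(\log T)/p\le T/p$. Since $|m'_{ij}-m_{ij}|\le C^*q_{ij}$, it follows that
$$\|M'-M\|_F^2\le(C^*)^2\,T/p.\tag{3}$$

Apply Proposition 5.6 to each likely value, and use (3) with the triangle inequality. This gives
$$\|\hat M-M\|_F^2\lesssim(C^*)^2(1+\operatorname{rank}B)\frac Tp+\|M-B\|_F^2,$$
unless the observed range is not likely or one of these applications fails. The exceptions have total probability $\lesssim(C^*)^2/T$, and $|\hat m_{ij}-m_{ij}|\le C^*$ always. Using $1/T\le1/(Np)=\delta^{d+2}$, we obtain
$$\mathrm{MSE}(\hat M)\lesssim\frac{(C^*)^2(1+\Gamma^2\delta^{-d})}{Np}+\delta^2+\frac{(C^*)^4}{T}\lesssim\delta^2\Big(1+(C^*\Gamma)^2+(C^*)^4\delta^d\Big).$$
As $\delta^d\le N^{-\varepsilon/3}$, the last term in parentheses is at most $1$ once $N\ge(C^*)^{12/\varepsilon}$. Take square roots. ∎

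*Proof of Lemma 4.2.* By Lemma 5.1, $F_{ij}$ is continuous and strictly increasing. So $F_{ij}(\hat\lambda_{ij})$ is the point nearest to $\hat m_{ij}$ in the interval $F_{ij}([0,\lambda^*])$, which contains $m_{ij}$. By Lemma 5.1 again,
$$e^{-\lambda^*}|\hat\lambda_{ij}-\lambda_{ij}|\le|F_{ij}(\hat\lambda_{ij})-m_{ij}|\le|\hat m_{ij}-m_{ij}|.\qquad∎$$

*Proof of Theorem 4.3.* We always have $\mathrm{RMSE}(\hat M)\le C^*$. The two lemmas therefore give
$$\mathrm{MSE}(\hat\Lambda)\le e^{2\lambda^*}C^*\,\mathrm{RMSE}(\hat M)\le c_1e^{2\lambda^*}(Np)^{-1/(d+2)}.$$
Since $p^{-1/(d+2)}\le p^{-1/2}$, this proves (1). For the last assertion take $\varepsilon=1/3$, noting that $N^{-2/(d+2)}\ge N^{-2/3}$. ∎

## 6 DISCUSSION

The proof shows where each assumption is needed. The Poisson law enters only through Lemma 5.1, so the argument applies to other count distributions whose censored mean is a bi-Lipschitz function of the parameter. The latent structure enters only through Lemma 5.2, which uses smoothness in the store feature alone, so demand may vary arbitrarily from one period to the next. The number $2.02$ matters only in that it exceeds $2$, the constant that comes from the factor $4^k$ in Lemma 5.4. We have not tried to make $\alpha$ or $N_0$ small.

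## REFERENCES

[1] M. J. Amjad and D. Shah. 2017. Censored demand estimation in retail. *Proc. ACM Meas. Anal. Comput. Syst.* 1, 2, Article 31.

[2] G. W. Anderson, A. Guionnet, and O. Zeitouni. 2010. *An Introduction to Random Matrices.* Cambridge University Press.

[3] A. S. Bandeira and R. van Handel. 2016. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2479–2506.

[4] F. Bunea, Y. She, and M. H. Wegkamp. 2011. Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.* 39, 1282–1309.

[5] S. Chatterjee. 2015. Matrix estimation by universal singular value thresholding. *Ann. Statist.* 43, 177–214.

[6] Z. Füredi and J. Komlós. 1981. The eigenvalues of random symmetric matrices. *Combinatorica* 1, 233–241.

[7] P. Rigollet and J.-C. Hütter. 2023. *High-Dimensional Statistics.* arXiv:2310.19244.

[8] N. B. Shah, S. Balakrishnan, A. Guntuboyina, and M. J. Wainwright. 2016. Stochastically transitive models for pairwise comparisons: statistical and computational issues. In *Proc. ICML*.

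[9] T. van Aardenne-Ehrenfest and N. G. de Bruijn. 1951. Circuits and trees in oriented linear graphs. *Simon Stevin* 28, 203–217.

[10] V. H. Vu. 2007. Spectral norm of random matrices. *Combinatorica* 27, 721–736.

[11] J. Xu. 2018. Rates of convergence of spectral methods for graphon estimation. In *Proc. ICML*. arXiv:1709.03183.

[12] F. Zheng, Y. Jedra, and A. Proutière. 2026. Near-optimal rank adaptive inference of high dimensional matrices. In *Proc. AISTATS*. arXiv:2510.08117.

## Appendices

## A WHY THE CONVENTIONS ARE NEEDED

*The search must be capped.* Let $C_{ij}\equiv1$, $h\equiv1$ and $p=1$. With positive probability all sales equal $1$, and then $\hat M=J$. Since $f(\lambda,1)=1-e^{-\lambda}<1$ for every $\lambda$, an uncapped search diverges, and the mean squared error is infinite.

*Inverting at a random realized stock level is inconsistent.* Let $h\equiv1$ and $p=1$, and let the $C_{ij}$ be uniform on $\{1,2\}$. Then
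$$m_{ij}=\tfrac12\big(f(1,1)+f(1,2)\big)=f(1,2)-\gamma,\qquad\gamma=\tfrac12-e^{-1}.$$
Suppose that Step 2 inverts $f(\cdot,C_{ij})$, with or without the cap. Wherever $C_{ij}=2$, Lemma 5.1 gives $f(1,2)-\hat m_{ij}\le|\hat\lambda_{ij}-1|$; this is trivial if the left side is negative. Thus
$$\gamma\,\mathbf 1\{C_{ij}=2\}\le|\hat\lambda_{ij}-1|+|\hat m_{ij}-m_{ij}|.$$
It follows that $\mathrm{RMSE}(\hat\Lambda)\ge\gamma/\sqrt2-\mathrm{RMSE}(\hat M)$. By Lemma 4.1, the right side tends to $\gamma/\sqrt2>0.09$.

## B USING ONLY SALES AND REALIZED STOCK

*Unknown stock distribution.* Let $C^\circ=\min_{i,j}C_{ij}$. Replace each observation by $\min(X_{ij},C^\circ)=\min(Y_{ij},C^\circ)$, and run the algorithm with $f(\cdot,C^\circ)$ in place of $F_{ij}$. Conditionally on the stocks, this is an instance of the model with constant stock $C^\circ\le C^*$ and $L_\psi=L$. Apply Theorem 4.3 conditionally and take expectations. This gives (1) with $L$ in place of $L_\psi$, and requires no assumption on the $g_k$.

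*Unknown $\lambda^*$.* Search over $[0,K]$ with $K=\log N$, and suppose that $K\ge\max(1,\lambda^*)$. Put $\nu=\min(\lambda_{ij},\hat\lambda_{ij})\le\lambda^*$ and $t=|\hat\lambda_{ij}-\lambda_{ij}|\le K$. As in the proof of Lemma 4.2,
$$|\hat m_{ij}-m_{ij}|\ge F_{ij}(\nu+t)-F_{ij}(\nu)\ge F_{ij}(\nu+t/K)-F_{ij}(\nu)\ge e^{-\lambda^*-1}\,t/K.$$
Lemma 4.1 then gives
$$\mathrm{MSE}(\hat\Lambda)\le e^{2\lambda^*+2}\alpha^2(1+C^*\Gamma)^2(\log N)^2(Np)^{-2/(d+2)}.$$
The ratio of this bound to the right side of (1) is at most $e^2\alpha(1+C^*\Gamma)(\log N)^2N^{-\varepsilon/(d+2)}$, which tends to zero. So (1) holds for all $N$ beyond a threshold that now depends on the model parameters as well as on $\varepsilon$. The two modifications can be used together.
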